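\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\blacksquare$\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Determinant and Eigenvalues of a Hadamard Product\\ with Singular Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical lower bounds of Schur, Oppenheim, and Bapat and Sunder for a
Hadamard product vanish when both factors are singular. Let $A$ and $B$ be
positive semidefinite of order $n$, let $k+l=n+1$, and suppose that the
principal submatrices of order $k$ in $A$ and of order $l$ in $B$ are
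nonsingular. We show that the pooled eigenvalues of these submatrices control
the whole spectrum of $A\circ B$ from below. We obtain sharp bounds for its
determinant and for the trace of each of its negative powers. We also bound the
geometric mean of its $m$ smallest eigenvalues, with a constant $1/e$ that
improves to $1$ if the factors have ranks $k$ and $l$. With no rank hypothesis,
we bound the least eigenvalue in terms of typical principal submatrices instead
of the worst ones. For Gaussian Gram matrices of rank $(n+1)/2$, this gives an
inverse polynomial bound where the worst-case bounds are exponentially small.
Finally, we determine all lower bounds for $\det(A\circ B)$ that are
permutation-invariant products of nonnegative powers of principal minors of the
factors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A=[a_{ij}]$ and $B=[b_{ij}]$ be positive semidefinite $n\times n$ complex
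matrices. Schur \cite{Schur} proved that the least eigenvalue of
$A\circ B=[a_{ij}b_{ij}]$ is at least $\lambda_{\min}(A)\min_i b_{ii}$, and
Oppenheim \cite{Opp} proved that
\begin{equation}\label{eq:opp}
\det(A\circ B)\ge b_{11}\cdots b_{nn}\det A.
\end{equation}
Bapat and Sunder \cite{BS} showed that these are the two ends of a chain. The
product of the $m$ smallest eigenvalues of $A\circ B$ is at least the product of
the $m$ smallest eigenvalues of $A$ and the $m$ smallest diagonal entries of $B$.
Ando \cite{Ando} and Visick \cite{Visick} obtained a corresponding comparison
with the eigenvalues of $AB$.

Every one of these lower bounds is zero if both factors are singular, although
the product need not be singular. For example, if
\begin{equation}\label{eq:example}
A=B=\begin{bmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{bmatrix},
\quad\text{then}\quad
A\circ B=\begin{bmatrix}4&1&1\\1&4&1\\1&1&4\end{bmatrix}
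\end{equation}
has determinant $54$. Rank conditions that explain such examples are in
\cite{SB,HY}, and a quantitative form that loses a dimensional factor is in
\cite{BCV}. Horn, Luo, Xu, and Yang \cite{HLXY} found a sharp lower bound for the
least eigenvalue, and Luo and Yang \cite{LY} then found a symmetric one. Both
results concern only the least eigenvalue, and both depend on the worst of all
principal submatrices of a given order.

In this paper we bound the entire spectrum, and we replace the worst submatrix
by the distribution of all of them. One case of our main result is
\begin{equation}\label{eq:det}
\det(A\circ B)^{\binom{n-1}{k-1}}\ \ge\
\prod_{|S|=k}\det A[S]\prod_{|T|=l}\det B[T],\qquad k+l=n+1,
\end{equation}
in which $A[S]$ and $B[T]$ are principal submatrices. For $l=1$ this is
\eqref{eq:opp}. For the matrices \eqref{eq:example} and $k=l=2$, it gives
$\det(A\circ B)\ge27$. The inequality of Luo and Yang follows from the opposite
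end of the same family of bounds.

The proof compares $A\circ B$ with a larger matrix built from the exterior
algebra. In the standard basis, that matrix factors through the principal
submatrices of $A$ and $B$. In an eigenbasis of $A\circ B$, it displays the
eigenvalues that we want to estimate.

Section~\ref{sec:main} fixes notation and states the main results, which are
proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} treats equality and
classifies the symmetric determinant bounds. Section~\ref{sec:examples} compares
our bounds with earlier ones. Sections~\ref{sec:array} and \ref{sec:time} give
applications, and Section~\ref{sec:conclusion} lists two open questions.

\section{Notation, basic facts, and main results}\label{sec:main}
We write $M_n$ for the $n\times n$ complex matrices, $A\succeq0$ if $A$ is
positive semidefinite, and $A\succ0$ if it is positive definite. Let
$[n]=\{1,\ldots,n\}$, and let $\|\cdot\|_F$ be the Frobenius norm. Eigenvalues are
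listed in \emph{nondecreasing} order. The rank of $A\succeq0$ is $r_A$. Its
\emph{Kruskal rank} $k_A$ is the largest $j$ such that every principal submatrix
of order $j$ is positive definite. Put
$\mu_j(A)=\min_{|S|=j}\lambda_{\min}(A[S])$.

We use three standard facts; see \cite[Sections 3.3 and 3.4]{HJ}.
\begin{itemize}
\item[(F1)] If $G,H\succ0$ and $GH$ have respective eigenvalues $\alpha_i$,
$\beta_i$, and $\rho_i$, then $\rho_{i+j-1}\ge\alpha_i\beta_j$ and
$\prod_{i\le q}\rho_i\ge\prod_{i\le q}\alpha_i\beta_i$ for all admissible
$i,j,q$. Hence $\sum_i f(\rho_i)\le\sum_i f(\alpha_i\beta_i)$ whenever
$f(e^{-y})$ is convex and nondecreasing in $y$.
\item[(F2)] For square $G$ and $H$, the modulus of the product of any $q$
eigenvalues of $GH$ is at most the product of the $q$ largest singular values of
$G$ and the $q$ largest singular values of $H$.
\item[(F3)] If $G$ is a convex combination of matrices that have the same singular
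values as $H$, then the singular values of $G$ are weakly majorized by those of
$H$. Hence $\sum_i f(\sigma_i(G))\le\sum_i f(\sigma_i(H))$ for every convex
nondecreasing $f$.
\end{itemize}

The closest earlier results are \cite[Section 3]{HLXY} and
\cite[Theorem 1.1]{LY}, respectively. Our proofs do not use them.

\begin{theorem}\label{thm:prior}
Let $A,B\in M_n$ be positive semidefinite and let $k+l=n+1$.
\newline
(a) $A\circ P\succeq\mu_k(A)(I\circ P)$ for every rank-$l$ orthogonal projection $P$.
\newline
(b) $\lambda_{\min}(A\circ B)\ge\mu_k(A)\mu_l(B)$.
\end{theorem}

Fix positive integers $k$ and $l$ with $k+l=n+1$, and put
\[
d=\binom{n-1}{k-1}=\binom{n-1}{l-1},\qquad\text{so that}\qquad
k\binom nk=l\binom nl=nd.
\]
Pool the eigenvalues of all the matrices $A[S]$ with $|S|=k$ into one list
$\alpha_1\le\cdots\le\alpha_{nd}$. Pool those of all the matrices $B[T]$ with
$|T|=l$ into $\beta_1\le\cdots\le\beta_{nd}$. Let
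$\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $A\circ B$. Finally, define
\begin{equation}\label{eq:chi}
\chi(x)=\sup_{t\ge1}\{\log t-(t-1)x\}
=\begin{cases}x-1-\log x,&0<x\le1,\\0,&x\ge1,\end{cases}
\end{equation}
and note that $\chi(0)=\infty$.

\begin{theorem}\label{thm:main}
Let $A,B\in M_n$ be positive semidefinite, let $k+l=n+1$, and suppose that
$k_A\ge k$ and $k_B\ge l$. Then
\begin{equation}\label{eq:main}
\sum_{j=1}^n\chi\Big(\frac{\lambda_j}{s}\Big)\le
\frac1d\sum_{i=1}^{nd}\chi\Big(\frac{\alpha_i\beta_i}{s}\Big)
\qquad\text{for every }s>0.
\end{equation}
Moreover:
\newline
(a) For every $p>0$,
\begin{equation}\label{eq:power}
\tr\,(A\circ B)^{-p}\le\frac1d\sum_{i=1}^{nd}(\alpha_i\beta_i)^{-p}.
\end{equation}
(b) The determinant inequality \eqref{eq:det} holds.
\newline
(c) For every $m\in[n]$,
\begin{equation}\label{eq:partial}
\Big(\prod_{j=1}^m\lambda_j\Big)^{1/m}\ge
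c\,\Big(\prod_{i=1}^{md}\alpha_i\beta_i\Big)^{1/(md)}
\end{equation}
with $c=1/e$. One can take $c=1$ if $m=1$, if $m=n$, or if $r_A=k$ and $r_B=l$.
\end{theorem}

For the least eigenvalue, we can allow a small proportion of the submatrices to
be ill conditioned or even singular. For $a>0$, let
\[
\nu_k(A,a)=\frac1d\,\#\{i:\alpha_i<a\}.
\]
This is $n/k$ times the expected number of eigenvalues below $a$ in a uniformly
random principal submatrix of order $k$. Define $\nu_l(B,b)$ in the same way.

\begin{theorem}\label{thm:typical}
Let $A,B\in M_n$ be positive semidefinite and let $k+l=n+1$. For all $a,b>0$,
\begin{equation}\label{eq:typical}
\lambda_{\min}(A\circ B)\ge\big(1-\nu_k(A,a)-\nu_l(B,b)\big)\,ab.
\end{equation}
\end{theorem}

Theorem~\ref{thm:prior}(b) is the case in which both $\nu$ terms vanish. Each
$\nu$ term is the mean of a random variable with values in $[0,n]$, so it can be
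estimated by sampling submatrices.

Our bounds also have a form that can be iterated over any number of factors. For
$0<p<\infty$, define
\[
\mu_{j,p}(A)=\Big(\frac1{j\binom nj}\sum_{|S|=j}\tr A[S]^{-p}\Big)^{-1/p}
\]
if $k_A\ge j$, and $\mu_{j,p}(A)=0$ otherwise. Let $\mu_{j,\infty}=\mu_j$.

\begin{corollary}\label{cor:holder}
Let $A,B\in M_n$ be positive semidefinite and let $k,l$ be positive integers with
$k+l-1\le n$. If $p,q,r\in(0,\infty]$ and $1/p=1/q+1/r$, then
\[
\mu_{k+l-1,p}(A\circ B)\ge\mu_{k,q}(A)\,\mu_{l,r}(B).
\]
\end{corollary}

\section{Proof of the main results}\label{sec:proof}
Until the end of the proof of Theorem~\ref{thm:koszul}, assume the hypotheses of
Theorem~\ref{thm:main}. Choose $\mathbf a_i\in\mathbb C^{r_A}$ and
$\mathbf b_i\in\mathbb C^{r_B}$ with $a_{ij}=\mathbf a_i^*\mathbf a_j$ and
$b_{ij}=\mathbf b_i^*\mathbf b_j$. The rank-one matrices
$E_i=\mathbf b_i\mathbf a_i^T$ satisfy
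\begin{equation}\label{eq:gram}
\tr E_i^*E_j=a_{ij}b_{ij}.
\end{equation}

Let $\Lambda^q$ be the $q$th exterior power of $\mathbb C^n$. Any orthonormal basis
$\mathbf u_1,\ldots,\mathbf u_n$ of $\mathbb C^n$ gives an orthonormal basis
$\{\mathbf u_J:|J|=q\}$ of $\Lambda^q$, in which $\mathbf u_J$ is the wedge product
of the $\mathbf u_j$, $j\in J$, in increasing order. Let
$C(\mathbf u):\Lambda^k\to\Lambda^{k-1}$ be the adjoint of
$\omega\mapsto\mathbf u\wedge\omega$. It is conjugate linear in $\mathbf u$. We have
$C(\mathbf u_j)\mathbf u_J=\pm\mathbf u_{J\setminus\{j\}}$ if $j\in J$, and
$C(\mathbf u_j)\mathbf u_J=0$ otherwise. Using the standard basis
$\mathbf e_1,\ldots,\mathbf e_n$, define
\[
\K=\sum_{i=1}^nC(\mathbf e_i)\otimes E_i:\
\Lambda^k\otimes\mathbb C^{r_A}\longrightarrow\Lambda^{k-1}\otimes\mathbb C^{r_B}.
\]
Such maps are known as Koszul flattenings, and their ranks are used to bound the
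border rank of tensors \cite{LO}. In the square case they are connected with
hyperdeterminants of boundary format \cite[Chapter 14]{GKZ}. Here we study the
singular values. We begin in the standard basis.

\begin{lemma}\label{lem:factor}
There is a factorization $\K=YZ^*$, in which $Y$ and $Z$ each have $nd$ linearly
independent columns, with the following properties.
\newline
(a) The eigenvalues of $Z^*Z$ are the $\alpha_i$, and those of $Y^*Y$ are the
$\beta_i$.
\newline
(b) Let $Q$ and $Q'$ be the orthogonal projections onto the ranges of $Z$ and $Y$.
For all operators $G$ on $\Lambda^k$ and $G'$ on $\Lambda^{k-1}$,
\[
\tr Q(G\otimes I)=k\tr G\quad\text{and}\quad\tr Q'(G'\otimes I)=l\tr G'.
\]
\end{lemma}

\begin{proof}
Consider the pairs $(S,T)$ with $|S|=k$, $|T|=l$, and $S\cup T=[n]$. Then
$S\cap T$ is a single index $i$, and $S\setminus\{i\}=T^c$. A pair is determined by
$S$ and an arbitrary $i\in S$, and also by $T$ and an arbitrary $i\in T$. Thus
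there are $nd$ pairs, and
\[
\K=\sum_{(S,T)}\pm(\mathbf e_{T^c}\otimes\mathbf b_i)
(\mathbf e_S\otimes\overline{\mathbf a}_i)^*.
\]
Let $Y$ have the columns $\pm\mathbf e_{T^c}\otimes\mathbf b_i$, and let $Z$ have
the columns $\mathbf e_S\otimes\overline{\mathbf a}_i$. Group the columns of $Z$ by
$S$ and those of $Y$ by $T$. Up to signed permutation similarities,
\[
Z^*Z=\bigoplus_{|S|=k}\overline{A[S]}\succ0\quad\text{and}\quad
Y^*Y=\bigoplus_{|T|=l}B[T]\succ0,
\]
which proves independence and (a). Also
$Q=\sum_S\mathbf e_S\mathbf e_S^*\otimes Q_S$, in which every $Q_S$ is a projection
of rank $k$. Hence $\tr Q(G\otimes I)=k\sum_S\mathbf e_S^*G\mathbf e_S=k\tr G$. The
computation for $Q'$ is the same.
\end{proof}

It follows that $\K$ has rank $nd$, and that $Q$ and $Q'$ project onto the ranges
of $\K^*$ and $\K$. The squares $\rho_1\le\cdots\le\rho_{nd}$ of the nonzero
singular values of $\K$ are the eigenvalues of $(Z^*Z)(Y^*Y)$, so (F1) applies to
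them.

We now change basis. Let $\mathbf u_1,\ldots,\mathbf u_n$ be orthonormal
eigenvectors of $A\circ B$ for $\lambda_1,\ldots,\lambda_n$, and put
$F_j=\sum_i(\mathbf u_j)_iE_i$. Then $\|F_j\|_F^2=\lambda_j$ by \eqref{eq:gram}.
For $\mathbf z\in\mathbb R^n$, define
\[
\K(\mathbf z)=\sum_{j=1}^nz_j\,C(\mathbf u_j)\otimes F_j.
\]
Since $C(\mathbf e_i)=\sum_j(\mathbf u_j)_iC(\mathbf u_j)$, we have
$\K=\K(1,\ldots,1)$. In the bases $\{\mathbf u_J\}$, the block of $\K(\mathbf z)$ in
position $(J\setminus\{j\},J)$ is $\pm z_jF_j$, and all other blocks are zero. Each
$j$ lies in $d$ sets of size $k$, so
\begin{equation}\label{eq:frob}
\|\K(\mathbf z)\|_F^2=d\sum_{j=1}^nz_j^2\lambda_j.
\end{equation}

On the domain of $\K$, let $N_j$ be the orthogonal projection onto the span of the
vectors $\mathbf u_J\otimes\mathbf x$ with $j\in J$, and let $D(\mathbf z)$ multiply
$\mathbf u_J\otimes\mathbf x$ by $\prod_{j\in J}z_j$. Define $N_j'$ and
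$D'(\mathbf z)$ on the codomain in the same way. If no $z_j$ is zero, the block
description shows that
\begin{equation}\label{eq:scale}
\K(\mathbf z)=D'(\mathbf z)^{-1}\,\K\,D(\mathbf z).
\end{equation}
In particular, $\K(\mathbf z)$ then has rank $nd$, and its singular values do not
depend on the signs of the $z_j$. The link between the two bases is
Lemma~\ref{lem:factor}(b), which gives
\begin{equation}\label{eq:flux}
\tr QN_j-\tr Q'N_j'=k\binom{n-1}{k-1}-l\binom{n-1}{k-2}=kd-(k-1)d=d
\end{equation}
for every $j$. The second binomial coefficient is zero if $k=1$.

\begin{lemma}\label{lem:volume}
Suppose that every $z_j>0$, and let $\rho_1',\ldots,\rho_{nd}'$ be the squares of
the nonzero singular values of $\K(\mathbf z)$. Then
\[
\sum_i\log\rho_i'\ge\sum_i\log\rho_i+d\sum_j\log z_j^2.
\]
\end{lemma}

\begin{proof}
Let $H\succ0$ and let $U$ have orthonormal columns. Then
\[
\log\det U^*HU\ge\tr(UU^*\log H).
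\]
To see this, rotate the columns of $U$ so that $U^*HU$ is diagonal, and apply
Jensen's inequality $\log\mathbf x^*H\mathbf x\ge\mathbf x^*(\log H)\mathbf x$ to
each column $\mathbf x$.

Take $U=Z(Z^*Z)^{-1/2}$ and $H=D(\mathbf z)^2$, for which $UU^*=Q$ and
$\log H=\sum_j(\log z_j^2)N_j$. Then argue in the same way with $Y$ and
$D'(\mathbf z)^{-2}$. We obtain
\begin{align*}
\log\det Z^*D(\mathbf z)^2Z&\ge\log\det Z^*Z+\sum_j(\log z_j^2)\tr QN_j,\\
\log\det Y^*D'(\mathbf z)^{-2}Y&\ge\log\det Y^*Y-\sum_j(\log z_j^2)\tr Q'N_j'.
\end{align*}
By \eqref{eq:scale}, the left-hand sides add up to $\sum_i\log\rho_i'$. Add the two
inequalities and use \eqref{eq:flux}.
\end{proof}

\begin{theorem}\label{thm:koszul}
Under the hypotheses of Theorem~\ref{thm:main}, we have $A\circ B\succ0$ and the
following.
\newline
(a) $d\sum_{j=1}^n\chi(\lambda_j/s)\le\sum_{i=1}^{nd}\chi(\rho_i/s)$ for every $s>0$.
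\newline
(b) $d\lambda_1\ge\rho_1+\cdots+\rho_d$.
\newline
(c) If $r_A=k$ and $r_B=l$, then
$(\lambda_1\cdots\lambda_m)^d\ge\rho_1\cdots\rho_{md}$ for every $m\in[n]$.
\end{theorem}

\begin{proof}
(a) After replacing $A$ by $A/s$, we may assume that $s=1$. Let
$\theta(x)=x-1-\log x$ and $\psi=\theta-\chi$. Thus $\psi=0$ on $[0,1]$,
$\psi=\theta$ on $[1,\infty)$, and $\psi\le\theta$. The function
$\sigma\mapsto\psi(\sigma^2)$ is convex and nondecreasing.

Let $t_1,\ldots,t_n\ge1$, put $z_j=\sqrt{t_j}$, and define $\rho_i'$ as in
Lemma~\ref{lem:volume}. Since $\K(\mathbf z)$ is linear in $\mathbf z$, the matrix
$\K$ is a convex combination of the matrices $\K(\pm z_1,\ldots,\pm z_n)$. All of
them have the singular values of $\K(\mathbf z)$, so (F3) gives
\[
\sum_i\psi(\rho_i)\le\sum_i\psi(\rho_i')\le\sum_i\theta(\rho_i').
\]
On the other hand, \eqref{eq:frob} and Lemma~\ref{lem:volume} give
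\[
\sum_i\theta(\rho_i')\le\sum_i\theta(\rho_i)
+d\sum_j\big((t_j-1)\lambda_j-\log t_j\big).
\]
Therefore
\[
d\sum_j\big(\log t_j-(t_j-1)\lambda_j\big)\le\sum_i\chi(\rho_i).
\]
Take the supremum over each $t_j$ and use \eqref{eq:chi}. The right-hand side is
finite, so every $\lambda_j$ is positive.

(b) Put $\sigma_i=\sqrt{\rho_i}$ and let
$\K=\sum_{i=1}^{nd}\sigma_i\mathbf w_i\mathbf v_i^*$ be a singular value
decomposition. Define
\[
p_i=\mathbf v_i^*N_1\mathbf v_i-\mathbf w_i^*N_1'\mathbf w_i\le1
\quad\text{and}\quad\K_0=\K(0,1,\ldots,1).
\]
The block description gives $\K-\K_0=\K N_1-N_1'\K$, and hence
$\mathbf w_i^*(\K-\K_0)\mathbf v_i=\sigma_ip_i$. Together with \eqref{eq:flux}, this
yields
\begin{equation}\label{eq:moments}
\sum_ip_i=d\quad\text{and}\quad\sum_i\rho_ip_i=\tr\K^*(\K-\K_0)=d\lambda_1.
\end{equation}

Some $p_i$ may be negative, so we need one more inequality. The matrix $\K_0$ is the
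average of $\K$ and $\K(-1,1,\ldots,1)$. By (F3) and Ky Fan's maximum principle,
\[
\sum_{i\ge q}\sigma_i(1-p_i)=\sum_{i\ge q}\mathbf w_i^*\K_0\mathbf v_i
\le\sum_{i\ge q}\sigma_i .
\]
Thus $\sum_{i\ge q}\sigma_ip_i\ge0$ for every $q$. The numbers
$(\rho_i-\rho_d)/\sigma_i$, $i>d$, are nonnegative and nondecreasing. Summation by
parts therefore gives $\sum_{i>d}(\rho_i-\rho_d)p_i\ge0$. Now
\eqref{eq:moments} and $p_i\le1$ imply that
\[
d\lambda_1-d\rho_d=\sum_i(\rho_i-\rho_d)p_i
\ge\sum_{i\le d}(\rho_i-\rho_d)p_i\ge\sum_{i\le d}(\rho_i-\rho_d),
\]
which is (b).

(c) In this case $\K$ is square of order $nd$ and invertible. Take determinants in
\eqref{eq:scale}. The count in \eqref{eq:flux} gives
\[
\det\K(\mathbf z)=(z_1\cdots z_n)^d\det\K,
\]
and this extends to all $\mathbf z$ by continuity. Let
$L=\K(\lambda_1^{-1/2},\ldots,\lambda_m^{-1/2},0,\ldots,0)$. Then
\[
\det(tI-\K^{-1}L)=t^{(n-m)d}\prod_{j\le m}(t-\lambda_j^{-1/2})^d.
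\]
By \eqref{eq:frob} we have $\|L\|_F^2=md$. The arithmetic-geometric mean inequality
shows that the product of the $md$ largest singular values of $L$ is at most $1$.
Applying (F2) to $\K^{-1}L$ gives
$\prod_{j\le m}\lambda_j^{-d/2}\le\prod_{i\le md}\rho_i^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $y\mapsto\chi(e^{-y}/s)$ is convex and nondecreasing, so
\eqref{eq:main} follows from Theorem~\ref{thm:koszul}(a) and (F1). For $x,p>0$,
\[
\int_0^\infty\chi(x/s)\,s^{-p-1}\,ds
=x^{-p}\int_0^1(u-1-\log u)u^{p-1}\,du=\frac{x^{-p}}{p^2(p+1)}.
\]
Integrating \eqref{eq:main} against $s^{-p-1}$ proves (a). Both sides of
\eqref{eq:power} equal $n$ at $p=0$, and a comparison of their derivatives there
proves (b).

We have $\chi(x)\ge-1-\log x$ for all $x>0$, and $\chi(x)\le-\log x$ for $x\le1$.
With $s=\alpha_{md}\beta_{md}$, inequality \eqref{eq:main} therefore gives
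\[
\sum_{j\le m}\Big(\log\frac s{\lambda_j}-1\Big)\le
\frac1d\sum_{i\le md}\log\frac s{\alpha_i\beta_i}.
\]
This is \eqref{eq:partial} with $c=1/e$. For $m=n$, the assertion with $c=1$ is (b).
For $m=1$, it follows from Theorem~\ref{thm:koszul}(b), the arithmetic-geometric
mean inequality, and (F1). For $r_A=k$ and $r_B=l$, it follows from
Theorem~\ref{thm:koszul}(c) and (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical} and Corollary~\ref{cor:holder}]
Adding $\varepsilon I$ to a factor does not increase its $\nu$ term, so it suffices
to prove \eqref{eq:typical} for $A,B\succ0$. Put $u=d\nu_k(A,a)$ and
$v=d\nu_l(B,b)$. We may assume that $u+v<d$. By (F1),
$\rho_{u+v+1}\ge\alpha_{u+1}\beta_{v+1}\ge ab$. Theorem~\ref{thm:koszul}(b) now
gives $d\lambda_1\ge(d-u-v)ab$.

For the corollary, we may assume that its right-hand side is positive. Suppose
first that $q$ and $r$ are finite. For each $J\subseteq[n]$ of size $k+l-1$,
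inequality \eqref{eq:power} and H\"older's inequality give
\[
\frac1{|J|}\tr\,(A[J]\circ B[J])^{-p}\le\mu_{k,q}(A[J])^{-p}\mu_{l,r}(B[J])^{-p}.
\]
The average of $\mu_{k,q}(A[J])^{-q}$ over $J$ is $\mu_{k,q}(A)^{-q}$, and likewise
for $B$. Average the preceding inequality over $J$ and use H\"older's inequality
again. Infinite exponents follow by taking limits.
\end{proof}

\section{Sharpness and symmetric determinant bounds}\label{sec:sharp}
Let $A$ and $B$ be positive diagonal matrices whose diagonal entries are in the same
order. Then the list of products $\alpha_i\beta_i$ consists of the $\lambda_j$, each
repeated $d$ times. Equality holds in \eqref{eq:det}, \eqref{eq:main},
\eqref{eq:power}, and \eqref{eq:partial} with $c=1$. The threshold $1$ in
Theorem~\ref{thm:typical} is also sharp. For $A=\diag(0,1,\ldots,1)$ and $B=I$, we
have $\nu_k(A,1)+\nu_l(B,1)=1$ and $A\circ B$ is singular.

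For determinants we can say more. If $i\notin R$, let $\delta_A(i,R)$ be the squared
distance from $\mathbf a_i$ to the span of $\{\mathbf a_j:j\in R\}$. It equals
$\det A[R\cup\{i\}]/\det A[R]$ if the denominator is nonzero. For
$i\notin R\cup R'$,
\begin{equation}\label{eq:distance}
\delta_{A\circ B}(i,R\cup R')\ge\delta_A(i,R)\,\delta_B(i,R').
\end{equation}
Indeed, $A\circ B$ is the Gram matrix of the vectors $\mathbf a_j\otimes\mathbf b_j$.
Consider the tensor product of the projections onto the orthogonal complements of the
two spans. It annihilates $\mathbf a_j\otimes\mathbf b_j$ for $j\in R\cup R'$, and
the squared norm of its value at $\mathbf a_i\otimes\mathbf b_i$ is the right-hand
side. This is the usual device for estimating Kruskal ranks; compare \cite{BCV}. It
gives a second proof of \eqref{eq:det} and settles the case of equality.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $k,l\ge2$. Equality
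holds in \eqref{eq:det} if and only if $A$ and $B$ are diagonal.
\end{proposition}

\begin{proof}
For each pair $(S,T)$ in the proof of Lemma~\ref{lem:factor}, with
$S\cap T=\{i\}$, inequality \eqref{eq:distance} gives
\[
\delta_{A\circ B}(i,[i-1])\ge\delta_A(i,S\cap[i-1])\,\delta_B(i,T\cap[i-1]).
\]
The product of these $nd$ inequalities is \eqref{eq:det}. If equality holds there, it
holds for a pair with $i=2$ and $1\in S$. For that pair, equality means that
$|a_{12}|^2(b_{11}b_{22}-|b_{12}|^2)=0$. Since $k_B\ge2$, we conclude that
$a_{12}=0$. Permuting the indices and interchanging the factors shows that both are
diagonal. The converse is immediate.
\end{proof}

What other inequalities of Oppenheim's type are there? Put
\[
g_j(A)=\Big(\prod_{|S|=j}\det A[S]\Big)^{1/(j\binom nj)},
\]
so that \eqref{eq:det} reads $g_n(A\circ B)\ge g_k(A)g_l(B)$. Consider a product of
nonnegative powers of principal minors whose exponents are invariant under
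permutations of the indices. It has the form $\prod_jg_j(A)^{x_j}g_j(B)^{y_j}$, with
$0^0=1$. If a positive multiple of it is always a lower bound for $g_n(A\circ B)$,
then scaling $A$ and $B$ shows that $\sum_jx_j=\sum_jy_j=1$. Exactly one further
condition is needed.

\begin{theorem}\label{thm:all}
Let $x_j,y_j\ge0$ for $j\in[n]$, with $\sum_jx_j=\sum_jy_j=1$. The following are
equivalent.
\newline
(a) $g_n(A\circ B)\ge\prod_{j}g_j(A)^{x_j}g_j(B)^{y_j}$ for all positive
semidefinite $A,B\in M_n$.
\newline
(b) The same holds with the right-hand side multiplied by some positive constant.
\newline
(c) $\sum_{j}j(x_j+y_j)\ge n+1$.
\end{theorem}

We use the following theorem of Pebody \cite{Pebody}. \emph{If three probability
distributions on $\{0,\ldots,n-1\}$ have nonincreasing mass functions and their means
add up to $n-1$, then they are the distributions of random variables
$\xi,\eta,\zeta$ such that $\xi+\eta+\zeta=n-1$.}

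\medskip
\begin{proof}
Clearly (a) implies (b). For $t>0$, let
\[
A_t=[e^{tij}]_{i,j=1}^n=\sum_{q\ge0}\frac{t^q}{q!}\mathbf f_q\mathbf f_q^T,
\qquad\mathbf f_q=(1^q,\ldots,n^q)^T.
\]
By the Cauchy--Binet formula, each principal minor of order $j$ is asymptotic to a
positive multiple of $t^{j(j-1)/2}$ as $t\downarrow0$. Thus $g_j(A_t)$ has order
$t^{(j-1)/2}$. Since $A_t\circ A_t=A_{2t}$, assertion (b) forces
$n-1\le\sum_j(j-1)(x_j+y_j)$, which is (c).

Assume (c). By continuity we may suppose that $A,B\succ0$. For $0\le q<n$, let
$h_q(A)$ be the average of $\log\delta_A(i,R)$ over all $R$ of size $q$ and all
$i\notin R$. Then $h_q(A)$ is nonincreasing in $q$, and
\[
\log g_j(A)=\frac1j\sum_{q=0}^{j-1}h_q(A).
\]
In particular $g_1\ge g_j$. Moving weight to $x_1$ and $y_1$ can only increase the
right-hand side of (a), so we may assume equality in (c). Averaging the logarithm of
\eqref{eq:distance} over disjoint $R$ and $R'$ gives
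\[
h_{q+q'}(A\circ B)\ge h_q(A)+h_{q'}(B),\qquad q+q'<n.
\]

Let $U_j$ be the uniform distribution on $\{0,\ldots,j-1\}$. The distributions
$\sum_jx_jU_j$, $\sum_jy_jU_j$, and $U_n$ have nonincreasing mass functions, and
their means add up to $n-1$. Choose $\xi,\eta,\zeta$ by Pebody's theorem. Then
$\xi+\eta=n-1-\zeta$ has distribution $U_n$, and therefore
\begin{align*}
\log g_n(A\circ B)=\E\,h_{\xi+\eta}(A\circ B)
&\ge\E\,h_\xi(A)+\E\,h_\eta(B)\\
&=\sum_j\big(x_j\log g_j(A)+y_j\log g_j(B)\big).
\end{align*}
This proves (a).
\end{proof}

Thus the orders of the minors need to add up to $n+1$ only on average. For $n=3$, one
such inequality is
\[
\det(A\circ B)^2\ge a_{11}a_{22}a_{33}\det A\prod_{|T|=2}\det B[T].
\]

\section{Quantitative comparisons and limitations}\label{sec:examples}
In \cite[Theorem 2]{HLXY}, Theorem~\ref{thm:prior}(a) is applied to the leading
spectral projections of $B$. The resulting lower bound for
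$\lambda_{\min}(A\circ B)$ never exceeds $\mu_{n-r_B+1}(A)\min_ib_{ii}$. We refer to
that bound, in either orientation, and to Theorem~\ref{thm:prior}(b), for any choice
of $k$, as the \emph{worst-case bounds}.

\begin{example}\label{ex:gauss}\upshape
Let $n=2k-1$ and $l=k\ge2$. Let $A=X^*X$, in which the $k\times n$ matrix $X$ has
independent centered circular complex Gaussian entries of variance $1/k$. Let $B$
have the same distribution as $A$. \emph{The dependence between $A$ and $B$ is
arbitrary.} Almost surely, both factors have rank and Kruskal rank $k$.

For $|S|=k$, the number $k^k\det A[S]$ is a product of gamma variables with shapes
$1,\ldots,k$. With $\Psi$ the digamma function,
\[
\E\log g_k(A)=\frac1k\sum_{j=1}^k\Psi(j)-\log k=\Psi(k+1)-1-\log k>-1.
\]
Inequality \eqref{eq:det}, Hadamard's inequality, and Jensen's inequality give
\[
-2<\frac1n\,\E\log\det(A\circ B)\le0.
\]
In this logarithmic average, \eqref{eq:det} loses at most a factor $e^2$ per
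eigenvalue.

The mean eigenvalue density of $kA[S]$ is $\sum_{j<k}L_j(x)^2e^{-x}$, in which the
$L_j$ are the Laguerre polynomials \cite[Chapter 5]{Forrester}. Since
$L_j(x)^2\le e^x$ for $x\ge0$, the expected number of eigenvalues of $A[S]$ below $a$
is at most $k^2a$. Hence $\E\,\nu_k(A,a)\le nka$. Take
$a=b=\varepsilon/(8nk)$ with $0<\varepsilon<1$. By Markov's inequality, each $\nu$
term exceeds $1/4$ with probability at most $\varepsilon/2$.
Theorem~\ref{thm:typical} gives
\[
\lambda_{\min}(A\circ B)\ge\frac{\varepsilon^2}{128\,n^2k^2}
\quad\text{with probability at least }1-\varepsilon.
\]

In contrast, the worst-case bounds are at most $2^{-n}n^{O(1)}$ with probability
tending to $1$. Each is at most $\mu_k(A)b_{11}$ or $\mu_k(B)a_{11}$, and
$d\ge2^{n-1}/n$. It therefore suffices to show that $\mu_k(A)\le\tau=n^3/d$ with
probability tending to $1$.

For each of the $d$ sets $R\subseteq\{2,\ldots,n\}$ of size $k-1$, let $\mathbf y_R$
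be a unit vector orthogonal to the columns $\mathbf x_j$, $j\in R$, of $X$. Let $W$
count the sets for which $k|\mathbf y_R^*\mathbf x_1|^2\le\tau$. Then $W>0$ implies
$\mu_k(A)\le\tau$, and $\E W=d(1-e^{-\tau})\sim n^3$. If $j=|R\setminus R'|\ge2$,
then $|\mathbf y_R^*\mathbf y_{R'}|^2$ has the beta distribution with parameters $1$
and $j$. Bounding the Gaussian density by its maximum shows that both sets are counted
with probability at most
\[
\tau^2\,\E\big(1-|\mathbf y_R^*\mathbf y_{R'}|^2\big)^{-1}=\tau^2\frac{j}{j-1}.
\]
For a given $R$, at most $n^2$ sets $R'$ have $j\le1$, and the proportion with $j$
below any fixed number tends to zero. Thus $\E W^2\le(1+o(1))(\E W)^2$, and
Chebyshev's inequality finishes the argument.
\end{example}

\begin{example}\label{ex:blocks}\upshape
Let $q\ge3$ be odd, let $n=q^3$, and let $J_q$ be the all-ones matrix of order $q$.
Let each of $A$ and $B$ be permutation similar to the direct sum of $q^2$ copies of
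$I_q-J_q/q$. Each factor has Kruskal rank $q-1$ and rank $n-q^2$, so all the
worst-case bounds are zero.

Take $k=l=(n+1)/2$. A block contributes an eigenvalue below $1/4$ to $A[S]$ only if
$S$ contains more than $3q/4$ of its indices, and then it contributes exactly one.
Hoeffding's inequality for sampling without replacement gives
$\nu_k(A,1/4)\le2q^2e^{-q/10}$, and likewise for $B$. The bound \eqref{eq:typical}
with $a=b=1/4$ tends to $1/16$.
\end{example}

Our main results do not imply Theorem~\ref{thm:prior}(a), which remains informative
when most principal minors of order $l$ in $P$ vanish. In that situation too, the
minimum over submatrices can be replaced by an average. The proof makes explicit the
sparse decomposition of a projection that is used in \cite{LY}.

\begin{proposition}
Let $A\in M_n$ be positive semidefinite and let $P\in M_n$ be an orthogonal
projection of rank $l\ge1$. Then $A\circ P\succeq\diag(w_1,\ldots,w_n)$, in which
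\[
w_i=\sum_{|T|=l,\ T\ni i}\det P[T]\;\lambda_{\min}\big(A[T^c\cup\{i\}]\big)
\ \ge\ \mu_{n-l+1}(A)\,p_{ii}.
\]
\end{proposition}

\begin{proof}
Write $P=X^*X$ with $XX^*=I_l$. For $|R|=l-1$, let $X_R$ consist of the columns of
$X$ indexed by $R$, and let $\mathbf v_R$ have $i$th entry
$\overline{\det[X_R\ \mathbf x_i]}$. The Cauchy--Binet formula for
$\det(XX^*+\mathbf x\mathbf x^*)$ gives
$\sum_R|\det[X_R\ \mathbf x]|^2=\|\mathbf x\|^2$ for every $\mathbf x$. By
polarization, $P=\sum_R\mathbf v_R\mathbf v_R^*$. The vector $\mathbf v_R$ vanishes on
$R$, so
\[
A\circ\mathbf v_R\mathbf v_R^*\succeq
\lambda_{\min}(A[R^c])\,(I\circ\mathbf v_R\mathbf v_R^*).
\]
Sum over $R$, and use $|(\mathbf v_R)_i|^2=\det P[R\cup\{i\}]$ for $i\notin R$. For
fixed $i$, these weights add up to $p_{ii}$.
\end{proof}

\section{Hadamard products in array signal processing}\label{sec:array}
Suppose that $n\ge2$ sources with covariance matrix $\Sigma\succeq0$ reach a uniform
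linear array. Their directions correspond to distinct points
$\zeta_1,\ldots,\zeta_n$ on the unit circle. Let $V_q=[\zeta_j^{\,i-1}]$ be the
$q\times n$ Vandermonde matrix. Spatial smoothing over $q$ subarrays replaces $\Sigma$
by
\[
\widetilde\Sigma=\Sigma\circ\overline{V_q^*V_q};
\]
see \cite{YST} and \cite[Section 6]{HLXY}. Both factors are singular if the sources
are linearly dependent and $q<n$.

Assume that $k_\Sigma\ge k$ and $q\ge l=n-k+1$. A principal minor of $V_q^*V_q$ of
order $l$ is at least the squared modulus of the corresponding Vandermonde
determinant. Each pair of indices lies in $\binom{n-2}{l-2}=d(n-k)/(n-1)$ sets of size
$l$. Hence \eqref{eq:det} gives
\[
\det\widetilde\Sigma\ge g_k(\Sigma)^n\prod_{i<j}|\zeta_i-\zeta_j|^{2(n-k)/(n-1)}.
\]
The exponent on the separations decreases linearly from $2$ at $k=1$, the case of
fully coherent sources, to $0$ at $k=n$. For $\Sigma=\overline{V_k^*V_k}$ and $q=l$,
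the ratio of the two sides is $\prod_{j=1}^n\min\{j,k,l,n+1-j\}$, whatever the
directions are.

The finite-sample error bound recalled in \cite[Section 6.2]{HLXY} is proportional to
$1/\lambda_{\min}(\widetilde\Sigma)$. Theorem~\ref{thm:typical} bounds this factor by
$2/(ab)$ whenever $\nu_k(\Sigma,a)+\nu_l(V_q^*V_q,b)\le1/2$. Sufficiently rare ill
conditioned subsets of the sources therefore do not spoil the guarantee.

\section{Hadamard products in matrix time series analysis}\label{sec:time}
Consider the matrix CP-factor model of \cite[Section 7]{HLXY}, with $n$ latent factors
and loading matrices $U$ and $V$. Identification relies on
\[
M=U(G\circ V^*V)U^*,
\]
in which $G\succeq0$ records the lagged dependence. The positive eigenvalues of $M$
must stay away from zero as the model grows. Suppose that $k+l=n+1$ and
$\nu_k(G,a)+\nu_l(V^*V,b)\le1/2$. Theorem~\ref{thm:typical} then gives
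\[
M\succeq\frac{ab}2\,UU^*.
\]
Thus $M$ has the same rank as $U$, and its least positive eigenvalue is at least
$ab/2$ times that of $UU^*$. Example~\ref{ex:blocks} shows that this hypothesis can
hold with fixed $a$ and $b$ as $n\to\infty$, even though the condition $k_G+r_V>n$
used in \cite{HLXY} fails.

\section{Conclusion}\label{sec:conclusion}
For positive semidefinite factors whose Kruskal ranks add up to more than $n$, we have
bounded the determinant, the traces of negative powers, and the partial eigenvalue
products of $A\circ B$ in terms of principal submatrices of complementary orders. The
least eigenvalue can be bounded with no rank hypothesis.

Two questions remain open. First, we have not determined whether \eqref{eq:partial}
holds with $c=1$ for every $m$ when the ranks are unrestricted. This would follow if
Theorem~\ref{thm:koszul}(b) extended to
$d(\lambda_1+\cdots+\lambda_m)\ge\rho_1+\cdots+\rho_{md}$. Second, we do not know the
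analogue of Theorem~\ref{thm:all} for exponents that are not invariant under
permutations.

\end{document}
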